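# One Neuron per Layer Is Enough for a Loss Surface to Contain Every Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Czarnecki et al. (2019) proved that any $z$-dimensional pattern appears, approximately, on an affine section of a network's loss surface, provided that the first layer has at least $z$ units and the rest of the network is a universal approximator. We show that: (i) neither hypothesis is needed, since depth suffices even with one unit per layer and a linear activation; (ii) $\binom{n+z}{z}$ layers give every polynomial pattern of degree $n$ to arbitrary accuracy, with a number of parameters that is optimal up to a factor $O(z)$; and (iii) for ReLU and linear networks of width $W$ and depth $D$ under the squared loss, the largest such degree has order $\min\{D,(W^2D)^{1/z}\}$. We also show that, under a rank condition, the section can be made to pass through a parameter vector fixed in advance, such as an exact global minimum.

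## 1 Introduction

Loss surfaces are commonly inspected through low-dimensional affine sections (Li et al., 2018). Skorokhodov and Burtsev (2019) found experimentally that such sections can show arbitrary pictures, and Czarnecki et al. (2019) gave an explanation. They write the coordinates $\alpha\in[0,1]^z$ of the section into $z$ first-layer biases and apply the universal approximation theorem to the remaining layers. Their second theorem places a specially constructed approximate minimiser inside the pattern. Neither theorem bounds the size of the network.

We know of no later paper that strengthens these theorems directly, but newer approximation results can be inserted into their proof. For ReLU networks of width $z+1$, this gives universality (Hanin and Sellke, 2017) and an $L^p$ error $O(D^{-1/z})$ at depth $D$ for $W^{1,p}$ patterns (Hernandez and Zuazua, 2026). Once the width $W$ exceeds a constant depending on $s$ and $z$, it gives uniform error $O((W^2D^2\log W)^{-s/z})$ for $C^s$ patterns (Nagler, 2026). One can also move the biases of all layers, which amounts to feeding $\alpha$ to each of them, as in the networks of Ismailov (2026). In this way the max–min strings of Hanin and Sellke can be run on one ReLU per layer, and their depth bound gives error $O(D^{-1/(z+1)})$ for Lipschitz patterns.

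All these routes move biases only. Under the squared loss, such sections are quadratic for a linear network. For a fixed ReLU network they are piecewise quadratic with boundedly many pieces, so they cannot approach even $\alpha_1^3$.

We move the weights as well. Consecutive layers then multiply affine functions of $\alpha$, and this alone produces every pattern. We obtain a theorem for all widths and all usual activations, matching lower bounds, and patterns through prescribed parameters. Our approximation rate for $C^s$ patterns is nearly optimal for linear networks and for ReLU networks of width one. For wide ReLU networks, the rate obtained from Nagler's theorem is faster.

The products we use are algebraic branching programs (Nisan, 1991). That very restricted programs become powerful when limits are allowed is an idea from border complexity (Bringmann et al., 2018; Kumar, 2020). Using a neuron near a point of nonzero slope as an identity map is also standard (Kidger and Lyons, 2020).

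## 2 Losses as polynomial programs

Our plan is to make the network evaluate a polynomial in the coordinates of the section, and then to choose that polynomial so that the loss takes the desired shape.

A network of depth $D\ge2$ computes
$$
h_0=x\in\mathbb R^d,\qquad h_k=\rho(A_kh_{k-1}+b_k)\quad(1\le k<D),\qquad f_\theta(x)=A_Dh_{D-1}+b_D\in\mathbb R^l .
$$
Its weights and biases form $\theta\in\mathbb R^P$. We assume only that the activation $\rho$ is continuous and has a nonzero derivative at some point $t_*$. The identity is allowed. The loss on an arbitrary dataset is
$$
L(\theta)=\tfrac1N\sum_{i=1}^N\ell(f_\theta(x_i),y_i).
$$

Each $\ell(\cdot,y)$ is assumed smooth, convex and non-negative, with at most one minimiser. The squared loss and cross entropy with hard labels qualify, and weaker assumptions are treated after Theorem 1. For each $v\in\mathbb R^l$ there is then a direction $e$ such that
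$$
t\mapsto\ell(v+te,y)\ \text{ is strictly increasing and unbounded on }[0,\infty). \tag{1}
$$
Indeed, take the gradient at $v$ if it is nonzero, and any $e\neq0$ otherwise.

Let $Q=[0,1]^z$. A *pattern* is a continuous function $\mathcal T:Q\to\mathbb R$, and a *section* is an affine map $\theta(\alpha)=\theta_0+\sum_{j=1}^z\alpha_j\theta_j$. Like Czarnecki et al., we allow a constant offset, but we measure the error uniformly:
$$
\operatorname{err}(\mathcal T)=\inf_{\theta(\cdot),\,a\in\mathbb R}\ \sup_{\alpha\in Q}\,|L(\theta(\alpha))-a-\mathcal T(\alpha)| .
$$
If $P\ge z$, requiring linearly independent directions does not change this infimum, by continuity.

We use two classical approximation results.

- Jackson's theorem (Timan, 1963): for $s>0$, a function $g$ in the Hölder class $C^s(Q)$ is uniformly within $C_{s,z}\|g\|_{C^s}(n+1)^{-s}$ of a polynomial of total degree at most $n$.
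- Leshno et al. (1993): if $\rho$ is continuous and not a polynomial, the functions $\rho(\langle w,\cdot\rangle+b)$ span a dense subspace of the continuous functions on any compact set.

The first lemma is a multivariate substitute for Horner's rule that uses a single register and one step per coefficient.

**Lemma 1.** *Let $M=\binom{n+z}{z}$. For linear forms $\lambda_1,\dots,\lambda_{M-1}$ on $\mathbb R^z$, put $\pi_0=1$ and $\pi_k=\prod_{j\le k}(1+\lambda_j)$. For almost every choice of the forms, and every polynomial $p$ of degree at most $n$, there are numbers $c_k(\delta)$ such that*
$$
\sum_{k=0}^{M-1}c_k(\delta)\,\pi_k(\delta\alpha)=p(\alpha)+O(\delta)\qquad\text{uniformly on }Q\text{ as }\delta\to0 .
$$

*Proof.* Let $\mathcal R$ be the $M$-dimensional algebra of polynomials modulo terms of degree greater than $n$. Every $1+\lambda$ is invertible in $\mathcal R$. We first show that $\pi_0,\dots,\pi_{M-1}$ is almost always a basis of $\mathcal R$.

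Let $k$ be the least integer such that $\pi_0,\dots,\pi_k$ are linearly dependent in $\mathcal R$ for every choice of forms. Then $1\le k\le M$. By minimality, some $k\times k$ minor of $\pi_0,\dots,\pi_{k-1}$ is a nonzero polynomial in the coefficients of the forms. These $k$ elements are therefore independent for almost every choice.

Draw an infinite sequence $\lambda_1,\lambda_2,\dots$ of independent standard Gaussian forms. Dividing $\pi_j,\dots,\pi_{j+k}$ by the invertible element $\pi_j$ gives the first $k+1$ products of the shifted sequence. So, almost surely, $\pi_j,\dots,\pi_{j+k-1}$ are independent and $\pi_{j+k}$ lies in their span, for all $j$. By induction, almost surely every $\pi_j$ lies in $V=\operatorname{span}(\pi_0,\dots,\pi_{k-1})$.

By Fubini's theorem we can fix $\lambda_1,\dots,\lambda_{k-1}$, and hence $V$, so that
$$
\pi_{k-1}\,(1+\lambda_k)\cdots(1+\lambda_{k+n-1})\in V
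$$
for almost all $\lambda_k,\dots,\lambda_{k+n-1}$. By continuity this holds for all of them. The functions $1+\lambda$ span the affine functions, so their $n$-fold products span $\mathcal R$. Thus $V\supseteq\pi_{k-1}\mathcal R=\mathcal R$, and $k=M$.

For such a basis, each monomial of degree $|\beta|\le n$ can be written as $\alpha^\beta=\sum_k\gamma_{\beta k}\pi_k(\alpha)+E_\beta(\alpha)$, where the polynomial $E_\beta$ has only terms of degree greater than $n$. Substituting $\delta\alpha$ and dividing by $\delta^{|\beta|}$ gives
$$
\alpha^\beta=\sum_k\delta^{-|\beta|}\gamma_{\beta k}\,\pi_k(\delta\alpha)+O(\delta).
$$
Take linear combinations. ∎

A *program* of width $W$ and length $D$ is a recursion
$$
r_0=0,\qquad r_k=B_k(\alpha)r_{k-1}+c_k(\alpha)\in\mathbb R^W\qquad(1\le k\le D),
$$
in which all entries of $B_k$ and $c_k$ are affine in $\alpha$. Its output is the first coordinate of $r_D$.

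A network *displays* a function $p$ if, for all $e\in\mathbb R^l$ and $\varepsilon>0$, some section satisfies $f_{\theta(\alpha)}(x)=g(\alpha)e$ for all $x$ and $\alpha$, with $\sup_Q|g-p|<\varepsilon$. Uniform limits of displayed functions are displayed.

**Lemma 2.** *A network of depth $D$ whose hidden widths are at least $W$ displays the output of every program of width at most $W$ and length at most $D$.*

*Proof.* Pad the program to width $W$ and length $D$ with zero registers and identity steps. As $\eta\to0$,
$$
\rho_\eta(u):=\frac{\rho(t_*+\eta u)-\rho(t_*)}{\eta\rho'(t_*)}\longrightarrow u
$$
uniformly on bounded sets.

Use $W$ units in each hidden layer, and set all parameters attached to the others to zero. On the used units put $\hat r_k=(h_k-\rho(t_*))/(\eta\rho'(t_*))$, and let $\hat r_0=0$. Give layer $k<D$ the pre-activation
$$
t_*+\eta\big(B_k(\alpha)\hat r_{k-1}+c_k(\alpha)\big),
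$$
and let the output be $e$ times the first coordinate of $B_D(\alpha)\hat r_{D-1}+c_D(\alpha)$.

Since $\hat r_{k-1}$ is a fixed affine function of $h_{k-1}$, all weights and biases are affine in $\alpha$, and $A_1=0$. Finally $\hat r_k=\rho_\eta(B_k\hat r_{k-1}+c_k)$, so $\hat r_k\to r_k$ uniformly on $Q$ by induction. ∎

These two lemmas lead to the main result.

**Theorem 1.** *Every pattern, of every dimension, can be found in the loss surface of every sufficiently deep network. Precisely, let the depth be $D$, let all hidden widths be at least $W\ge1$, and put*
$$
\nu=\min\{D,\ (W^2D)^{1/z}\}.
$$

*(a) Suppose that $D\ge\binom{n+z}{z}$ or that $n\le c_z\nu$, where $c_z>0$ depends only on $z$. Then the network displays every polynomial $p$ of degree at most $n$. For the squared loss and for cross entropy, $\operatorname{err}(p)=0$.*

*(b) For every pattern $\mathcal T$ and $\varepsilon>0$ there is $D_0$ such that $\operatorname{err}(\mathcal T)<\varepsilon$ whenever $D\ge D_0$. If $\|\mathcal T\|_{C^s}\le1$, then $\operatorname{err}(\mathcal T)\le C\nu^{-s}$.*

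*The number $D_0$ does not depend on the widths or the activation, and $C$ depends only on $s$, $z$, the loss and the labels.*

*Proof.* **One register.** Take the forms and coefficients of Lemma 1, and set $\lambda_M=0$. Starting from $v=0$, perform
$$
v\leftarrow(1+\delta\lambda_{k+1}(\alpha))\,v+c_k(\delta),\qquad k=M-1,\dots,0. \tag{2}
$$
This program has width one and length $M$. Its output is $\sum_kc_k(\delta)\pi_k(\delta\alpha)=p+O(\delta)$. By Lemma 2, $p$ is displayed when $D\ge M$.

**Many registers.** We claim that, for $n\ge1$, programs of width at most $W$ and length at most
$$
C_z\,(n+n^z/W^2) \tag{3}
$$
approximate $p$ arbitrarily well. For $W=1$ this follows from $M\le(2n)^z$. For $W\ge2$ put
$$
q=\min\big\{\lfloor(W/2)^{1/z}\rfloor,\ \lceil\sqrt{n+1}\,\rceil\big\},\qquad m=\lceil(n+1)/q^2\rceil .
$$
Then $n<mq^2\le10n$. Writing each exponent in the mixed radix $(m,q,q)$ gives
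$$
p(\alpha)=\sum_{i,j\in\{0,\dots,q-1\}^z}\alpha^{mi}\,\alpha^{mqj}\,p_{ij}(\alpha),\qquad \deg p_{ij}\le z(m-1).
$$

Apply Lemma 1 in degree $z(m-1)$, with the same forms for all $p_{ij}$. It gives coefficients $c_{ijk}(\delta)$ for $0\le k<M'$, where $M'=\binom{zm}{z}\le(3m)^z$. Set $\lambda_{M'}=0$. We use $2q^z\le W$ registers $u_i,v_j$, in three stages.

1. Set every $u_i$ to $1$. Multiplying by one coordinate at a time, reach $u_i=\alpha^{mi}$ for all $i$ in parallel.
2. For $k=M'-1,\dots,0$, keep the $u_i$ and update $v_j\leftarrow(1+\delta\lambda_{k+1})v_j+\sum_ic_{ijk}(\delta)u_i$. This leaves $v_j=\sum_i\alpha^{mi}p_{ij}+O(\delta)$.
3. Multiply each $v_j$ by $\alpha^{mqj}$, one coordinate at a time, and add the results in a final step.

The output is $p+O(\delta)$. The length is at most
$$
2+zm(q-1)+M'+zmq(q-1)\le2+10zn+(3m)^z .
$$
If $m=1$, this is $O_z(n)$. If $m\ge2$, then $q^2<n+1$, so $q=\lfloor(W/2)^{1/z}\rfloor\ge\frac12(W/2)^{1/z}$. Also $m\le4n/q^2$, and hence $m^z\le4^{2z+1}n^z/W^2$. This proves the claim.

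Take $C_z\ge1$ and $c_z=1/(2C_z)$. If $1\le n\le c_z\nu$, both terms in (3) are at most $D/2$, and Lemma 2 applies. Constants are displayed by the output bias.

**From outputs to losses.** Choose $e$ as in (1) for $v=0$ and $y=y_1$. Following Czarnecki et al., put
$$
\sigma(t)=\tfrac1N\sum_i\ell(te,y_i).
$$
If $p$ is displayed, the loss along suitable sections converges uniformly to $\sigma\circ p$. The function $\sigma$ is smooth and convex, and tends to $+\infty$ as $t\to+\infty$.

For the squared loss,
$$
\sigma\big(t+p/\sigma'(t)\big)=\sigma(t)+p+\|e\|^2p^2/\sigma'(t)^2,
$$
and the last term vanishes as $t\to\infty$. For cross entropy, $\sigma(t)=\kappa t+\kappa'+o(1)$ with $\kappa>0$, so $\sigma(t+p/\kappa)-\kappa t-\kappa'\to p$ uniformly. In both cases the argument of $\sigma$ is a polynomial of degree at most $n$. This completes (a).

For (b), fix $t_0$ with $\sigma'(t_0)>0$. The restriction of $\sigma$ to $[t_0,\infty)$ has a smooth inverse. Take any $a$ with $a+\min\mathcal T\ge\sigma(t_0)$, and put $g=\sigma^{-1}(a+\mathcal T)$. This function is a uniform limit of polynomials, so (a) gives the first assertion.

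If $\|\mathcal T\|_{C^s}\le1$, take $a=\sigma(t_0)+1$. Then $\|g\|_{C^s}$ is bounded independently of $\mathcal T$. Jackson's theorem with $n=\lfloor c_z\nu\rfloor$ gives a displayed polynomial within $O(\nu^{-s})$ of $g$. Since $\sigma$ is Lipschitz on bounded sets, the rate follows. ∎

Czarnecki et al. measure the error in $L^2(Q)$, and assume only that $\sigma$ is locally Lipschitz and that its range contains $a+\mathcal T(Q)$. Depth suffices in that setting too. Choose a compact interval $J$ with $\sigma(J)\supseteq a+\mathcal T(Q)$, and put $g(\alpha)=\min\{t\in J:\sigma(t)=a+\mathcal T(\alpha)\}$. This function is bounded and lower semicontinuous, so it is an almost-everywhere limit of uniformly bounded polynomials. Displaying them involves no assumption on the loss, and dominated convergence gives the $L^2$ statement.

The sizes in Theorem 1 cannot be substantially reduced. Call $\rho$ and $\ell$ *tame* if they are definable in a common o-minimal expansion of the real field. By Wilkie (1996), this covers polynomials, ReLU, leaky ReLU, sigmoid, tanh, softplus and SiLU, with either of our two standard losses.

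**Theorem 2.** *Theorem 1 is optimal in the following senses. Constants may depend on $z$, $s$, $d$, $l$ and $N$.*

*(a) Let $\rho$ and $\ell$ be tame. If a network of any shape has $\operatorname{err}(p)=0$ for all polynomials of degree at most $n$, then $(z+1)P+1\ge\binom{n+z}{z}$.*

*(b) Let the loss be squared, let $\rho$ be piecewise linear with finitely many pieces, and let all hidden widths equal $W$. The largest $n$ with the property in (a) lies between $c\nu$ and $C\nu$.*

*(c) In the setting of (b), suppose that $\rho$ is the identity, or that $\rho$ is ReLU and $W=1$. Then*
$$
\sup_{\|\mathcal T\|_{C^s}\le1}\operatorname{err}(\mathcal T)\ge c\,\nu^{-s}(\log D)^{-s/z}.
$$

*Proof.* For points $\alpha^{(1)},\dots,\alpha^{(K)}\in Q$, consider the map
$$
\Phi(\theta_0,\dots,\theta_z,a)=\big(L(\theta(\alpha^{(j)}))-a\big)_{j\le K},
$$
which has $V=(z+1)P+1$ real variables.

(a) Choose $K=\binom{n+z}{z}$ points on which polynomials of degree at most $n$ take arbitrary values. Then $\Phi$ has dense image in $\mathbb R^K$. A definable map does not increase dimension, and a definable set has the same dimension as its closure (van den Dries, 1998, Chapter 4). Hence $V\ge K$.

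(b) Theorem 1 gives $n\ge\lfloor c_z\nu\rfloor$. Also $n\ge1$, because the output bias displays affine functions. This proves the lower bound. Since $P=O(W^2D)$, part (a) gives $n=O((W^2D)^{1/z})$. It remains to show that $n\le2D$.

Restrict a section to the $\alpha_1$-axis. By induction, each pre-activation in layer $k$ is piecewise polynomial of degree at most $k$, with a number of pieces bounded independently of the section. Indeed, a nonconstant piece meets each breakpoint of $\rho$ at most $k$ times.

The loss is therefore a polynomial of degree at most $2D$ on some interval of length $\tau$, where $\tau>0$ does not depend on the section. By Chebyshev's bound for monic polynomials, $\alpha_1^{2D+1}$ has distance at least $2(\tau/4)^{2D+1}$ from every such polynomial on that interval. Thus $\operatorname{err}(\alpha_1^{2D+1})>0$.

(c) We use the bump and sign-counting method (see Yarotsky, 2017). Divide $Q$ into $K=q^z$ equal cubes with centres $\alpha^{(j)}$. Signed sums of rescaled smooth bumps give patterns with $\|\mathcal T\|_{C^s}\le1$ and values $\pm c_0q^{-s}$ at the centres, for every choice of signs. Suppose that the supremum in (c) is less than $c_0q^{-s}$. Then $\Phi$ attains all $2^K$ strict sign vectors.

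We use Warren's bound in the following form (Warren, 1968; Goldberg and Jerrum, 1995): $m\ge V$ polynomials of degree at most $\Delta$ in $V$ variables attain at most $(22\Delta m/V)^V$ sign vectors in $\{-,0,+\}^m$. Assume for now that $K\ge V$.

For the identity activation, the coordinates of $\Phi$ are polynomials of degree at most $2D$. Hence $2^K\le(44DK/V)^V$.

For ReLU with $W=1$, take a sample $x_i$, a centre, and indices $0\le k<k'<D$. Form the pre-activation of layer $k'$ obtained by starting from $h_k=0$ (from $h_0=x_i$ if $k=0$) and treating the intervening activations as the identity. This gives at most $NKD^2$ polynomials of degree at most $D$.

Their signs determine which units are active. This follows by induction on $k'$, taking $k$ to be the last inactive layer before $k'$, or $0$ if there is none. Once the active units are fixed, $\Phi$ is polynomial of degree at most $2D$. Therefore
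$$
2^K\le(22ND^3K/V)^V\,(44DK/V)^V .
$$

In both cases $2^{K/V}\le968\,ND^4(K/V)^2$, which gives $K=O(V\log D)$. This is also true if $K<V$. Hence $q=O((W^2D\log D)^{1/z})$. For the identity, alternating signs along a row of centres also force $q\le2D+1$. For $W=1$ we have $\nu=D^{1/z}$.

In either case our supposition implies $q\le C\nu(\log D)^{1/z}$. It therefore fails for the first integer $q$ above this bound, which proves (c). ∎

To summarise, a chain of $M=\binom{n+z}{z}$ layers of width one contains every polynomial pattern of degree $n$, to arbitrary accuracy. It has fewer than $2M+d+2l$ parameters, and every tame network with this property has at least $(M-1)/(z+1)$. For example, a 66-layer linear chain contains every two-dimensional pattern of degree 10, although it computes only affine functions of its input. We can also say exactly which architectures are large enough.

**Observation 1.** *Fix $z$, a dataset, the squared loss and a tame activation. Along a sequence of architectures, $\operatorname{err}(\mathcal T)\to0$ for every pattern if and only if*

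- *the number of hidden units tends to infinity, when $\rho$ is not a polynomial;*
- *the depth tends to infinity, when $\rho$ is a polynomial.*

*Proof.* Growing depth suffices by Theorem 1. Let $\rho$ be non-polynomial, and fix $\mathcal T$ and $\varepsilon$. By Leshno et al., a combination of some number $W_0$ of functions $\rho(\langle w,\alpha\rangle+b)$ approximates $\sigma^{-1}(a+\mathcal T)$ as closely as needed.

A network with at least $D_0W_0$ hidden units has either depth at least $D_0$ or a layer of width at least $W_0$. In the second case, give that layer zero incoming weights and the biases $\langle w,\alpha\rangle+b$. Carry the combination through the later layers with $\rho_\eta$, as in Lemma 2.

Conversely, suppose the number of units is bounded along a subsequence. Then one architecture occurs infinitely often and would have zero error on every pattern, contradicting Theorem 2(a). If $\rho$ is a polynomial and the depth is bounded along a subsequence, all the corresponding sections of the loss lie in one finite-dimensional space of polynomials, which is not dense. ∎

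**Observation 2.** *The patterns of Theorem 1 transfer to every dataset with the same distribution of labels. For a given polynomial, the program (2) is found by solving one $M\times M$ linear system.*

*Proof.* As in the construction of Czarnecki et al., the output does not depend on $x$, so the data enter only through $\sigma$. For the second claim, draw Gaussian forms and solve $\sum_kc_k\pi_k(\alpha)=p(\alpha/\delta)$ in $\mathcal R$. The system is almost surely nonsingular, by the proof of Lemma 1. ∎

So far we have chosen where the section lies. In practice a plot is centred at parameters $\theta^*$ produced by training, and only the directions are free. We now show that this freedom is enough.

Write $h_k^*(x)$ for the features at $\theta^*$. Call a unit *responsive* at $x$ if $\rho$ has a nonzero derivative at its pre-activation on $x$. For ReLU this means that the unit is active.

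**Theorem 3.** *Every non-negative pattern that vanishes at a point can be drawn through any sufficiently non-degenerate parameter vector. Precisely, let $\rho$ be locally Lipschitz. Fix $\theta^*$, a point $\alpha^*\in Q$, an integer $1\le n<D$ and a set $I\subseteq\{1,\dots,N\}$. Suppose that for every $i\in I$:*

*(i) for $D-n\le k<D$, the vector $h_k^*(x_i)$ is outside the affine hull of the vectors $h_k^*(x_j)$, $j\ne i$;*

*(ii) for $D-n<k<D$, layer $k$ has at least $N+|I|\binom{n+z-2}{z-1}$ units responsive at $x_i$.*

*Then the following hold.*

*(a) For $i\in I$, let $e_i\in\mathbb R^l$ and let $p_i$ be a polynomial of degree at most $n$ with $p_i(\alpha^*)=0$. For every $\varepsilon>0$ there is a section with $\theta(\alpha^*)=\theta^*$ that leaves the predictions on the samples outside $I$ unchanged and satisfies*
$$
\sup_{\alpha\in Q}\|f_{\theta(\alpha)}(x_i)-f_{\theta^*}(x_i)-p_i(\alpha)e_i\|<\varepsilon\qquad(i\in I).
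$$

*(b) Let $I=\{1\}$, and let $\mathcal T\ge0$ be a pattern with $\mathcal T(\alpha^*)=0$. There is a section with $\theta(\alpha^*)=\theta^*$ and*
$$
\sup_{\alpha\in Q}|L(\theta(\alpha))-L(\theta^*)-\mathcal T(\alpha)|\le\varepsilon_n .
$$
*The sequence $\varepsilon_n$ tends to zero and depends only on $\mathcal T$, $N$, $\ell(\cdot,y_1)$ and $f_{\theta^*}(x_1)$. For the squared loss and 1-Lipschitz $\mathcal T:Q\to[0,1]$, one can take $\varepsilon_n=O_z(n^{-1/2})$.*

*Proof.* (a) We evaluate $p_i$ with very small signals, carried by redundant units on top of the computation the network already performs.

**A Horner tree.** Put $\xi=\alpha-\alpha^*$ and write $p_i=\sum_{1\le|\gamma|\le n}p_{i\gamma}\xi^\gamma$. For a multi-index $\gamma\ne0$, let $r(\gamma)$ be the position of its first nonzero entry. Its *parent* is obtained by lowering that entry by one. Define $H_{i\beta}=0$ for $|\beta|=n$, and
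$$
H_{i\beta}=\sum_{\gamma\text{ child of }\beta}\xi_{r(\gamma)}\,(p_{i\gamma}+H_{i\gamma})\qquad(|\beta|<n). \tag{4}
$$
Each $\gamma$ is joined to $0$ by a unique path, whose factors multiply to $\xi^\gamma$. Hence $H_{i0}=p_i$.

**Redundant units.** At $\theta^*$, each unit has a vector of $N$ activations on the data. In each layer $k$ with $D-n<k<D$, choose a set $U_k$ of at most $N$ units whose vectors span those of the whole layer.

For $i\in I$ and $1\le|\beta|<n$, choose distinct units $u(i,\beta)$ in layer $D-|\beta|$, outside $U_{D-|\beta|}$ and responsive at $x_i$. This is possible by (ii), since there are at most $\binom{n+z-2}{z-1}$ multi-indices of each such degree. Let $\rho'_{i\beta}\ne0$ be the derivative of $\rho$ at the pre-activation of $u(i,\beta)$ on $x_i$.

Subtracting from the coordinate $u(i,\beta)$ a suitable combination of the coordinates in $U_{D-|\beta|}$ gives a linear functional $\Lambda_{i\beta}$ that vanishes on $h^*_{D-|\beta|}(x_j)$ for all $j$. It has coefficient $1$ on $u(i,\beta)$ and $0$ on every other unit $u(i',\beta')$. Put $\Lambda_{i\beta}=0$ for $|\beta|=n$.

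By (i), for $D-n\le k<D$ there are also affine functionals $\chi_{k,i}$ with $\chi_{k,i}(h_k^*(x_j))=\mathbf 1_{i=j}$.

**The section.** Let $\eta>0$. For $|\beta|<n$, with $h$ denoting the output of layer $D-|\beta|-1$, put
$$
S_{i\beta}(h)=\sum_{\gamma\text{ child of }\beta}\xi_{r(\gamma)}\Big(p_{i\gamma}\,\chi_{D-|\gamma|,i}(h)+\eta^{-|\gamma|}\Lambda_{i\gamma}(h)\Big).
$$
For $\beta\neq0$, add $\eta^{|\beta|}S_{i\beta}/\rho'_{i\beta}$ to the pre-activation of $u(i,\beta)$. Add $\sum_{i\in I}S_{i0}\,e_i$ to the output. These terms are affine in $h$ and linear in $\xi$, so they define a section with $\theta(\alpha^*)=\theta^*$.

On an input $x_j$ with $j\notin I$, all added terms vanish, layer by layer. The prediction is therefore unchanged.

For $j\in I$, let $E_\beta$ be the coordinate vector of the unit $u(j,\beta)$. We claim that for $m=n,n-1,\dots,1$,
$$
h_{D-m}(x_j)=h^*_{D-m}(x_j)+\eta^m\sum_{|\beta|=m}H_{j\beta}E_\beta+o(\eta^m) \tag{5}
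$$
uniformly on $Q$ as $\eta\to0$. For $m=n$ the sum is read as zero, and (5) holds because that layer is unchanged.

Assume (5) for $m$. On the input $x_j$, for $|\gamma|=m$,
$$
\chi_{D-m,i}=\mathbf 1_{i=j}+o(1),\qquad \eta^{-m}\Lambda_{i\gamma}=\mathbf 1_{i=j}H_{j\gamma}+o(1).
$$
By (4), it follows that
$$
S_{i\beta}=\mathbf 1_{i=j}H_{j\beta}+o(1)\qquad(|\beta|=m-1). \tag{6}
$$
The original weights pass on a change of only $O(\eta^m)$. So if $m\ge2$, the pre-activation of $u(j,\beta)$ changes by $\eta^{m-1}(H_{j\beta}/\rho'_{j\beta}+o(1))$, and all other pre-activations in that layer change by $o(\eta^{m-1})$. Differentiability at the units $u(j,\beta)$ and the Lipschitz property at the others give (5) for $m-1$.

For $m=1$, (6) shows that the output changes by $H_{j0}e_j+o(1)=p_je_j+o(1)$. This proves (a).

(b) Let $v=f_{\theta^*}(x_1)$, choose $e$ as in (1), and put
$$
\psi(t)=\tfrac1N\big(\ell(v+te,y_1)-\ell(v,y_1)\big).
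$$
This restricts to a homeomorphism of $[0,\infty)$. Hence $g=\psi^{-1}\circ\mathcal T$ is continuous and vanishes at $\alpha^*$. Take a best uniform approximation to $g$ of degree at most $n$ and subtract its value at $\alpha^*$, which at most doubles the error. Call the result $p$. By (a), $L(\theta(\alpha))-L(\theta^*)$ can be made arbitrarily close to $\psi\circ p$, and $\psi\circ p\to\mathcal T$ uniformly as $n\to\infty$.

For the squared loss, rescale $e$ so that $\psi(1)=1$. Then $\psi(t)=\kappa t^2+(1-\kappa)t$ with $0<\kappa\le1$, and $\psi(t')-\psi(t)\ge(t'-t)^2$ for $0\le t\le t'\le1$. So $g$ takes values in $[0,1]$ and is $\frac12$-Hölder with constant one. Jackson's theorem gives the rate, since $\psi$ is Lipschitz on bounded sets uniformly in $\kappa$. ∎

At a global minimum, the conditions $\mathcal T\ge0$ and $\mathcal T(\alpha^*)=0$ are necessary, so (b) covers every pattern that could occur there. For a two-dimensional plot, condition (ii) asks for only $N+n$ responsive units.

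The hypotheses are generic when $\rho$ is real analytic and not a polynomial, the inputs are distinct, and all hidden widths are at least the number in (ii). The argument follows Nguyen and Hein (2017). If the points $h^*_{k-1}(x_j)$ are distinct, the vectors $(\rho(\langle w,h^*_{k-1}(x_j)\rangle+b))_{j\le N}$ span $\mathbb R^N$, by Leshno et al. The determinant formed from $N$ units of layer $k$ is then a nonzero analytic function of that layer's parameters.

By induction, the features are linearly independent in every hidden layer for almost all hidden parameters. Almost always every unit is also responsive, because the zeros of $\rho'$ are isolated. Theorem 3 therefore applies to almost every choice of hidden parameters and to *every* output layer. This includes the output layers that interpolate the data, which exist by linear independence and are exact global minima of the squared loss.

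The patterns of Theorem 3 need not transfer to other data. If one unit may be added to each layer, we recover transfer and need no condition on the trained network.

**Observation 3.** *Let the loss be squared, and let $\mathcal T:Q\to[0,1]$ be a pattern with $\mathcal T(\alpha^*)=0$. Take any network $f^*$ of depth at least $D_0(\mathcal T,\varepsilon)$, and add one unit to each hidden layer. The enlarged network has a section with $f_{\theta(\alpha^*)}=f^*$ such that the loss $L'$ on any dataset satisfies*
$$
\sup_{\alpha\in Q}|L'(\theta(\alpha))-L'(\theta(\alpha^*))-\mathcal T(\alpha)|\le\varepsilon+4\|\mu'-\mu\|,
$$
*where $\mu'$ and $\mu$ are the means of the residual $f^*(x)-y$ on that dataset and on the training set.*

*Proof.* Choose $e$ with $\langle\mu,e\rangle\ge0$ and $\|e\|^2+2\langle\mu,e\rangle=1$, so that $\|e\|\le1$. Shifting all predictions by $te$ changes the training loss by $\psi(t)=\kappa t^2+(1-\kappa)t$, where $\kappa=\|e\|^2$. As in the last proof, $\psi^{-1}\circ\mathcal T$ takes values in $[0,1]$ and has a modulus of continuity depending only on $\mathcal T$. It can therefore be approximated by a polynomial whose degree depends only on $\mathcal T$ and $\varepsilon$.

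Run (2) on the added units, and adjust the output bias so that their contribution vanishes at $\alpha^*$. This gives $f_{\theta(\alpha)}=f^*+g(\alpha)e$ with $g(\alpha^*)=0$, $|g|\le2$ and $|\psi\circ g-\mathcal T|\le\varepsilon$. The change in $L'$ is $\psi(g)+2g\langle\mu'-\mu,e\rangle$, and the bound follows. ∎

## 3 Conclusions

The patterns studied by Skorokhodov and Burtsev (2019) and Czarnecki et al. (2019) do not require an expressive network. Multiplication of weights across layers is enough to produce them. We proved that

- patterns of every dimension occur at every width, for any continuous activation with a point of nonzero slope,
- for fixed $z$ and standard activations and losses, $\Theta(n^z)$ parameters are necessary and sufficient for all polynomial patterns of degree $n$,
- for piecewise linear activations and the squared loss, the attainable degree has order $\min\{D,(W^2D)^{1/z}\}$ at every width and depth,
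- the patterns can be found by linear algebra and transfer between datasets,
- under a rank condition, they can be drawn through given trained parameters, including exact global minima.

Our sections are generally not axis aligned, and their parameters grow as the error shrinks, as does the offset in Theorem 1(a). A logarithmic gap remains between Theorems 1(b) and 2(c). We also make no claim about random directions. When directions can be chosen freely, however, Theorem 3 shows that a plot around a trained network may reflect little more than that choice.
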